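\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\Dec}{\mathsf{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bN}{\mathbf{N}}
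\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{The Vector Game of Coding with Many Nodes and Bounded Symmetric Noise: A Sharp Dimension-Free Threshold at $1+\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of coding, a data collector estimates a computation from reports that may come mostly from a rational adversary. For vector-valued computations, Akbari Nodehi, Moradi, Mohajer, and Maddah-Ali determined the trade-off between estimation error and probability of acceptance. Their theorem concerns two nodes, honest noise that is uniform on a ball of radius $\Delta$, and a distance threshold $\eta\Delta$.

For $\eta\ge1+\sqrt2$, we extend this theorem to one honest node facing any number of adversarial nodes, in every dimension and for every symmetric noise density supported in that ball. Our decoder never rejects reports that could all be honest, and its trade-off is exactly the two-node one. The constant $1+\sqrt2$ is optimal: for each $2\le\eta<1+\sqrt2$, there are a dimension, a network size, a noise density, and a prior for which every decoder with this acceptance guarantee does worse. For the original two-node uniform model, we also show that the concave envelope in the known formula is unnecessary in all dimensions $N\ge2$ and for all $\eta\ge2$. Every optimal attack in that model is supported on a single sphere.
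\end{abstract}

\section{Introduction}

A data collector (DC) needs a vector, for instance a gradient, that it cannot afford to compute. It sends the task to $M$ worker nodes. Honest workers answer with a small random error, the other workers answer as they please, and the DC cannot tell them apart. Classical decoding of this repetition code needs an honest majority. In a permissionless network, where one party can register many identities, the DC cannot count on such a majority.

The \emph{game of coding} of Akbari Nodehi, Cadambe, and Maddah-Ali~\cite{GoC} relies on incentives instead. The DC publishes a consistency test, and workers are paid only if their reports pass it. A rational adversary then has to weigh the error it causes against the probability of acceptance. The game is governed by one curve, $c_\eta(\alpha)$. This is the largest mean squared error that the adversary can cause at threshold $\eta$ while being accepted with probability at least $\alpha$.

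For scalars, the two-node game was analyzed in~\cite{GoC}. The same authors then proved that the curve does not change when one honest node faces any number of adversarial nodes~\cite{Sybil}. This property is called \emph{Sybil resistance}. Their result holds for all $\eta\ge2$ and for every symmetric noise density on $[-\Delta,\Delta]$ whose distribution function is strictly increasing there. See~\cite{Survey} for a survey.

For vectors, Akbari Nodehi, Moradi, Mohajer, and Maddah-Ali~\cite[Theorem~2]{Vector} expressed $c_\eta$ through the concave envelope of an explicit function. That theorem is our starting point. It assumes two nodes and honest noise that is uniform on a ball. Two later papers formulate vector games with many nodes. The work~\cite{Vista} tests all pairwise distances and studies learning over many rounds, taking the one-round trade-off as given. The work~\cite{Dependent} tests the norm of the vector of coordinatewise ranges, and shows that the adversary gains nothing by adapting its noise to the ground truth. Neither determines the trade-off with many nodes.

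With many nodes, the decoder has to meet a second requirement. It could neutralize extra identities simply by rejecting whenever it sees three different values, but it would then reject an entirely honest network. We call a decoder \emph{complete} if it accepts whenever all reports could be honest. This is the requirement that leads to $\eta\ge2$ in~\cite{Vector}. We ask when a complete decoder can hold an arbitrary coalition to the two-node curve.

\subsection{Contributions of This Paper}

\begin{itemize}
\item \textbf{Any number of nodes and any bounded symmetric density.} For $\eta\ge1+\sqrt2$, we give a complete decoder and determine its curve exactly, with one honest node and for every $M$, every dimension $N$, and every symmetric noise density supported in the ball of radius $\Delta$ (Theorem~\ref{thm:main}). The curve does not depend on $M$. The noise need not be rotation invariant, and the decoder does not need to know its density.

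\item \textbf{A matching converse.} Let $k=\min\{N,M-1\}\ge2$. If $2\le\eta<1+\sqrt{2k/(k+1)}$, then for a suitable noise density and prior, every complete decoder has a larger worst-case error at $\alpha=1$ than the two-node system (Theorem~\ref{thm:converse}). Thus $1+\sqrt2$ is the optimal constant that is uniform in $N$, $M$, and the noise. In particular, the scalar theorem of~\cite{Sybil} has no analogue for complete decoders at $\eta=2$ in any dimension $N\ge2$.

\item \textbf{Removal of the concave envelope.} For uniform noise, $N\ge2$, and $\eta\ge2$, we prove that the function whose envelope appears in~\cite{Vector} is strictly concave (Theorem~\ref{thm:shell}). This gives a direct formula for $c_\eta$ and identifies all optimal two-node attacks.
\end{itemize}

Several ingredients come from earlier work. The curve $c_\eta$ and the envelope argument are due to~\cite{GoC,Vector}, and the plan of comparing a coalition with a single node is due to~\cite{Sybil}. Our estimate is the center of the smallest ball enclosing the reports. Such balls have been used for Byzantine agreement and aggregation under an honest majority~\cite{Melnyk,MS,CMMS}, and the related constant $1/\sqrt2$ appears as a contraction rate in~\cite{Melnyk,MS}. The simplex in our converse is the extremal set of Jung's theorem~\cite{Jung}. The main new step is Lemma~\ref{lem:compare}, which compares a coalition with one node on each pair of opposite honest noise values.

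\subsection{Organization of The Paper}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} states the results. Sections~\ref{sec:proof1}, \ref{sec:proof2}, and~\ref{sec:proof3} prove the three theorems. Examples are given in Section~\ref{sec:examples} and open questions in Section~\ref{sec:conclusion}. The appendices prove three geometric lemmas.

\subsection{Notation}

Vectors are set in boldface and belong to $\R^N$. The norm $\|\cdot\|$ is Euclidean. We write $\B(r,\bq)$ for the closed ball with radius $r$ and center $\bq$, $\B(r)$ for $\B(r,\mathbf0)$, and $V_N(r)$ for its volume. The indicator of an event is $\I\{\cdot\}$. Throughout,
\[
\gamma\triangleq1+\sqrt2,\qquad \kappa\triangleq\gamma-2=\sqrt2-1,
\]
so that $\gamma^2=2\gamma+1$.

\section{Problem Formulation}\label{sec:model}

The ground truth $\bU\in\R^N$ has a density $f_{\bU}$, called the prior. There are $M\ge2$ nodes, and node $i$ reports $\bY_i=\bU+\bN_i$. One node is honest. Its index $h$ is uniform on $\{1,\dots,M\}$, independent of $\bU$, and hidden from the DC. The honest noise $\bN_h$ has a density $f$. We call $f$ \emph{admissible} if
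\[
f(\bx)=f(-\bx)\ \text{ for all }\bx,\qquad f(\bx)=0\ \text{ for }\|\bx\|>\Delta.
\]
The adversary controls the other $M-1$ nodes. Its strategy $g$ specifies, for each $h$, an arbitrary joint probability law for $(\bN_i)_{i\ne h}$. These noises are independent of $\bU$. The honest noise is independent of $\bU$, of $h$, and of the adversarial noises, taken jointly.

A \emph{decoder} $\Dec$ is a measurable, possibly randomized rule that either rejects the reports or outputs an estimate $\hat{\bU}$. It is \emph{complete} if it accepts whenever the reports lie in a common ball of radius $\Delta$. We set
\[
\PA(g,\Dec)\triangleq\Pr(\text{accept}),\qquad
\MSE(g,\Dec)\triangleq\E\big[\|\hat{\bU}-\bU\|^2\,\big|\,\text{accept}\big],
\]
and consider only strategies with $\PA>0$. The trade-off curve of $\Dec$ is
\begin{equation}\label{eq:curve}
c^{\Dec}(\alpha)\triangleq\sup\{\MSE(g,\Dec):\PA(g,\Dec)\ge\alpha\},\qquad 0<\alpha\le1.
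\end{equation}

For $M=2$ and $\eta\ge2$, the decoder of~\cite{Vector} accepts if $\|\bY_1-\bY_2\|\le\eta\Delta$ and outputs $(\bY_1+\bY_2)/2$. We reserve the symbol $c_\eta(\alpha)$ for the curve of this two-node decoder under the density $f$.

The game is the Stackelberg game of~\cite{GoC,Vector}. The DC announces $\eta$, which selects a decoder from a fixed family. The adversary responds by maximizing a utility $Q_{\mathrm{AD}}(\MSE,\PA)$ that is strictly increasing in each argument. The DC chooses $\eta$ to maximize its utility $Q_{\mathrm{DC}}(\MSE,\PA)$, assuming that ties among best responses are broken against it.

\section{Main Results}\label{sec:results}

Our decoder $\Dec_\eta$ is given in Algorithm~\ref{alg:decoder}. For $M=2$, it is the decoder of~\cite{Vector}. It applies a stricter test once three distinct values appear. Remark~\ref{rem:stricter} shows that some such tightening is unavoidable.

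\begin{algorithm}[ht]
\caption{The Decoder $\Dec_\eta$}\label{alg:decoder}
\begin{algorithmic}[1]
\State \textbf{Input:} Reports $\bY_1,\dots,\bY_M$, threshold $\eta$, noise bound $\Delta$.
\State Compute the smallest ball $\B(r,\bmm)$ that contains all reports.
\If{the reports take at most two distinct values}
\State $r_{\max}\gets\eta\Delta/2$
\Else
\State $r_{\max}\gets\eta\Delta/(1+\sqrt2)$
\EndIf
\State \textbf{Output:} $\hat{\bU}=\bmm$ if $r\le r_{\max}$, and reject otherwise.
\end{algorithmic}
\end{algorithm}

For $\bz\in\R^N$, define
\begin{equation}\label{eq:kernels}
\Phi_f(\bz)\triangleq\int_{\B(\eta\Delta,\bz)}f(\bx)\,d\bx,\qquad
\Psi_f(\bz)\triangleq\int_{\B(\eta\Delta,\bz)}\|\bx+\bz\|^2f(\bx)\,d\bx.
\end{equation}
Let $\mathcal C_f\subset\R^2$ be the convex hull of all points $(\Phi_f(\bz),\Psi_f(\bz))$, and let
\[
\Psi_f^*(\alpha)\triangleq\max\{y:(\alpha,y)\in\mathcal C_f\},\qquad 0\le\alpha\le1.
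\]

\begin{theorem}\label{thm:main}
Let $N\ge1$, $M\ge2$, and $\eta\ge1+\sqrt2$, and let $f$ be admissible. Then $\Dec_\eta$ is complete, and for every prior and every $\alpha\in(0,1]$,
\begin{equation}\label{eq:main}
c^{\Dec_\eta}(\alpha)=c_\eta(\alpha)=\frac{\Psi_f^*(\alpha)}{4\alpha}.
\end{equation}
This error is attained, with $\PA=\alpha$, by a strategy in which all adversarial nodes use the same noise vector, drawn from a set of at most two points.
\end{theorem}

The proof is in Section~\ref{sec:proof1}. It has to account for two advantages of a coalition. By spreading its reports sideways, a coalition can pull the center of the enclosing ball further than a single report does. It can also shape the acceptance region so that low-error outcomes are rejected, which raises the conditional error. We control both effects by attaching a price to acceptance and treating the honest noise values $\bx$ and $-\bx$ together.

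\begin{corollary}\label{cor:equilibrium}
Let $f$ be admissible, and let the DC choose among the decoders $\Dec_\eta$ with $\eta\ge1+\sqrt2$. For each such $\eta$, the pairs $(\MSE,\PA)$ produced by best responses are exactly
\[
\Big\{(c_\eta(\alpha),\alpha):\ \alpha\in\arg\max_{0<\alpha'\le1}Q_{\mathrm{AD}}(c_\eta(\alpha'),\alpha')\Big\}.
\]
Hence the optimal thresholds and the equilibrium utilities, when they exist, do not depend on $M$.
\end{corollary}

The next theorem shows that the restriction on $\eta$ is not specific to our decoder. For $R\ge1$ and an integer $k\ge1$, put
\[
\theta_k(R)\triangleq R+\sqrt{(R-1)^2+\frac{2k}{k+1}(2R-1)}.
\]

\begin{theorem}\label{thm:converse}
Let $N\ge2$, $M\ge3$, $k=\min\{N,M-1\}$, $R\ge1$, and $2\le\eta<\theta_k(R)$. There exist a rotation-invariant admissible density $f$ that is positive on $\B(\Delta)$, a prior $f_{\bU}$, and a strategy $g$ with the following property. Every decoder $\Dec$ that accepts whenever the reports lie in a common ball of radius $R\Delta$ satisfies
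\[
\PA(g,\Dec)=1\qquad\text{and}\qquad\MSE(g,\Dec)>c_\eta(1).
\]
The decoder may depend on $f$, $f_{\bU}$, and $g$.
\end{theorem}

Complete decoders correspond to $R=1$, and $\theta_k(1)=1+\sqrt{2k/(k+1)}$ increases to $1+\sqrt2$. Theorems~\ref{thm:main} and~\ref{thm:converse} therefore give the following.

\begin{corollary}\label{cor:sharp}
Fix $\eta\ge2$. A complete decoder with $c^{\Dec}\le c_\eta$ on $(0,1]$ exists for every $N$, every $M$, every admissible $f$, and every prior if and only if $\eta\ge1+\sqrt2$.
\end{corollary}

\begin{remark}\label{rem:stricter}
For $k\ge2$, we have $\theta_k(R)>2R$. Take $R=\eta/2$ in Theorem~\ref{thm:converse}. It follows that, for every $\eta\ge2$, a rule that accepts all configurations of radius $\eta\Delta/2$ exceeds the two-node curve for some noise and prior, whatever estimator it uses. This applies to the pairwise test of~\cite{Vista}. The coordinatewise test of~\cite{Dependent} has a different limitation: it is not complete in general. The $2\ell$ reports $\bU\pm\Delta\be_1,\dots,\bU\pm\Delta\be_\ell$, with $\be_j$ the coordinate vectors, pass it only if $\eta\ge2\sqrt\ell$.
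\end{remark}

\begin{remark}
The upper bound in Theorem~\ref{thm:main} remains true if several nodes are honest and their noises are independent. Indeed, all but one of them can be regarded as part of the adversary's strategy. We do not claim equality in that case.
\end{remark}

We now return to the noise model of~\cite{Vector}, in which $f$ is uniform on $\B(\Delta)$. The kernels in~\eqref{eq:kernels} then depend only on $z=\|\bz\|$, and we write them as $\Phi_N(z)$ and $\Psi_N(z)$. The function $\Phi_N$ decreases strictly from $1$ to $0$ on $[(\eta-1)\Delta,(\eta+1)\Delta]$. Let $z_\alpha$ be the point of this interval with $\Phi_N(z_\alpha)=\alpha$, and let $\tilde\Psi_N(\alpha)\triangleq\Psi_N(z_\alpha)$. Theorem~2 of~\cite{Vector} states that $4\alpha c_\eta(\alpha)$ is the upper concave envelope of $\tilde\Psi_N$. The attack constructed there uses one sphere where the envelope touches $\tilde\Psi_N$, and a mixture of two spheres elsewhere. For $N\ge2$, the second case never occurs.

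\begin{theorem}\label{thm:shell}
Let $f$ be uniform on $\B(\Delta)$, $N\ge2$, and $\eta\ge2$. Then $\tilde\Psi_N$ is strictly concave on $[0,1]$, and
\begin{equation}\label{eq:shell}
c_\eta(\alpha)=\frac{\Psi_N(z_\alpha)}{4\alpha},\qquad0<\alpha\le1.
\end{equation}
A two-node strategy with $\PA\ge\alpha$ attains $c_\eta(\alpha)$ if and only if its noise has norm $z_\alpha$ almost surely.
\end{theorem}

By Theorem~\ref{thm:main}, formula~\eqref{eq:shell} is also the curve of $\Dec_\eta$ for every $M$ when $\eta\ge1+\sqrt2$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We measure lengths in units of $\eta\Delta/\gamma$. Then $\eta\Delta=\gamma$, and the hypothesis $\eta\ge\gamma$ says that $\Delta\le1$. The two values of $r_{\max}$ are $\gamma/2$ and $1$. Both are at least $\Delta$, so $\Dec_\eta$ is complete. The decoder commutes with translations, so we may take $\bU=\mathbf0$.

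Fix a finite nonempty set $\cS\subset\R^N$, which stands for the adversarial noise vectors. For $\bx\in\B(1)$, let $\B(r(\bx),\bmm(\bx))$ be the smallest ball containing $\cS\cup\{\bx\}$. Define
\[
\cA\triangleq\{\bx\in\B(1):r(\bx)\le1\},\qquad
F(\bx)\triangleq4\|\bmm(\bx)\|^2,\qquad
\cK\triangleq\bigcap_{\ba\in\cS}\B(1,\ba).
\]
Thus $\cA$ is the set of honest noise values that pass the stricter test, and $F$ is four times the squared error. If $\cK\ne\emptyset$, let $\bp$ be its point of smallest norm, and let $d\triangleq\|\bp\|$.

\subsection{Geometry of the Enclosing Ball}

The following three lemmas are proved in Appendices~\ref{app:alt}, \ref{app:opposite}, and~\ref{app:bounds}.

\begin{lemma}\label{lem:alt}
Suppose that $\cS\subseteq\B(\ell,\bq)$, and write $\bmm=\bmm(\bx)$ and $r=r(\bx)$. At least one of the following holds:
\begin{enumerate}
\item[(a)] $\|\bx-\bmm\|=r$ and $2\bmm-\bx\in\B(\ell,\bq)$;
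\item[(b)] $r^2+\|\bmm-\bq\|^2\le\ell^2$.
\end{enumerate}
\end{lemma}

The second lemma links the errors at two opposite noise values.

\begin{lemma}\label{lem:opposite}
If $r(\bx)\le r(-\bx)$, then $F(\bx)+F(-\bx)\le4\big(\|\bmm(\bx)\|^2+r(\bx)^2\big)$.
\end{lemma}

When $d>0$, put $\be\triangleq\bp/d$ and $\zeta_1\triangleq d+\sqrt2$. For $\bx\in\B(1)$ and $\zeta\ge0$, write
\[
\rho\triangleq\|\bx\|,\qquad s\triangleq|\bx^{\top}\be|,\qquad P_\pm(\zeta)\triangleq\rho^2+\zeta^2\pm2\zeta s.
\]
These quantities are the same for $\bx$ and $-\bx$. The numbers $P_-(\zeta)\le P_+(\zeta)$ are the squared distances from $\zeta\be$ to the two points $\pm\bx$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\sqrt{P_+(\zeta)}+\sqrt{P_-(\zeta)}\ge2\zeta.
\end{equation}

\begin{lemma}\label{lem:bounds}
Suppose that $\cK\neq\emptyset$ and $d>0$. Every $\bx\in\cA$ satisfies the following.
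\begin{enumerate}
\item[(i)] $\|\bx-\zeta_1\be\|\le\gamma$. In particular, $P_-(\zeta_1)\le\gamma^2$.
\item[(ii)] $F(\bx)\le4(1+s)^2$. If $d\le1$, then also $F(\bx)\le4+4(1+d)s$.
\item[(iii)] $F(\bx)\le\max\{\gamma^2,P_+(\zeta_1)\}$. If $-\bx\notin\cA$, then $F(\bx)\le P_+(\zeta_1)$.
\item[(iv)] If $-\bx\in\cA$, then $F(\bx)+F(-\bx)\le\min\{2\rho^2+2\zeta_1^2,\ \gamma^2+(2d+\kappa)^2\}$.
\end{enumerate}
\end{lemma}

\subsection{Replacing a Coalition by One Node}

\begin{lemma}\label{lem:compare}
For every finite nonempty $\cS$ and every $\lambda\in\R$, there is a point $\bz\in\R^N$ such that, for all $\bx\in\B(1)$,
\begin{equation}\label{eq:compare}
\sum_{\by=\pm\bx}\I\{\by\in\cA\}\big(F(\by)-\lambda\big)
\le\sum_{\by=\pm\bx}\I\{\|\by-\bz\|\le\gamma\}\big(\|\by+\bz\|^2-\lambda\big).
\end{equation}
Each sum has two terms, also when $\bx=\mathbf0$.
\end{lemma}

\begin{proof}
Denote the left side by $L$ and the right side by $T$. If $\cK=\emptyset$, then $\cA=\emptyset$, and any $\bz$ with $\|\bz\|>\gamma+1$ gives $L=T=0$.

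Suppose that $d=0$. Then $\cS\subseteq\B(1)$ and $\cA=\B(1)$. Apply Lemma~\ref{lem:alt} with the ball $\B(1)$. In case (a),
\[
\|\bmm\|^2+r^2=\tfrac12\big(\|\bx\|^2+\|2\bmm-\bx\|^2\big)\le1,
\]
and case (b) gives the same bound directly. This holds for both $\bx$ and $-\bx$, so Lemma~\ref{lem:opposite} yields $L\le4-2\lambda$. Any $\bz$ of norm $\sqrt2$ is within distance $\gamma$ of $\pm\bx$, and gives $T=2\|\bx\|^2+4-2\lambda\ge L$.

From now on, $d>0$. We take $\bz=\zeta\be$, where $\zeta\ge\zeta_1$ depends only on $d$ and $\lambda$. Writing $P_\pm=P_\pm(\zeta)$, we have
\begin{equation}\label{eq:T}
T=\I\{P_-\le\gamma^2\}(P_+-\lambda)+\I\{P_+\le\gamma^2\}(P_--\lambda).
\end{equation}
Let $n=\I\{\bx\in\cA\}+\I\{-\bx\in\cA\}$. When $n=1$, we name the points so that $\bx\in\cA$. Items (i)--(iv) below refer to Lemma~\ref{lem:bounds}.

\medskip
\noindent\textbf{Case 1: $\lambda\le(2d+\kappa)^2$.} Take $\zeta=\zeta_1$. Since $2\zeta_1-\gamma=2d+\kappa$, inequality~\eqref{eq:triangle} shows that both terms of~\eqref{eq:T} are nonnegative. This settles $n=0$. If $n=1$, then (i) and (iii) give $T\ge P_+-\lambda\ge L$. If $n=2$, then both indicators in~\eqref{eq:T} equal one by (i), and $T=2\rho^2+2\zeta_1^2-2\lambda\ge L$ by (iv).

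\medskip
\noindent\textbf{Case 2: $\lambda>(2d+\kappa)^2$.} Put
\[
v\triangleq\max\Big\{\frac{\sqrt\lambda}{2}-1,\,0\Big\},\qquad
\zeta_2\triangleq v+\sqrt{v^2+2\gamma},\qquad
\zeta\triangleq\max\{\zeta_1,\zeta_2\}.
\]
We will use the relations
\begin{equation}\label{eq:relations}
\lambda\le4(1+v)^2,\qquad
\zeta_2^2=2\gamma+2v\zeta_2,\qquad
(\kappa/2)^2+2\gamma=(1+\gamma/2)^2.
\end{equation}
The first is an equality if $v>0$. The third shows that $\zeta_2=\gamma$ at $v=\kappa/2$. We distinguish three sub-cases, according to the indicators in~\eqref{eq:T}.

\smallskip
\emph{Sub-case 2a: $P_->\gamma^2$.} Here $T=0$, and we may assume $n\ge1$. By (i), $\zeta\ne\zeta_1$, so $\zeta=\zeta_2$. Since $\rho\le1$,
\[
\gamma^2<P_-\le1+\zeta_2^2-2\zeta_2s=\gamma^2+2\zeta_2(v-s).
\]
Thus $v>s\ge0$. By (ii), each of the points $\pm\bx$ that lies in $\cA$ has $F\le4(1+s)^2<4(1+v)^2=\lambda$. Hence $L\le0$.

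\smallskip
\emph{Sub-case 2b: $P_-\le\gamma^2<P_+$.} Here $T=P_+-\lambda$. We first show that $T\ge0$, which settles $n=0$. This is clear if $\lambda\le\gamma^2$. Otherwise $v>\kappa/2$, and~\eqref{eq:relations} gives
\[
\zeta\ge v+1+\gamma/2=(\sqrt\lambda+\gamma)/2.
\]
Then $\sqrt{P_+}\ge2\zeta-\gamma\ge\sqrt\lambda$ by~\eqref{eq:triangle}.

If $n=1$, then (iii) gives $F(\bx)\le P_+$, because $P_+>\gamma^2$ and $\zeta\ge\zeta_1$. If $n=2$, then (iv) gives
\[
L\le\gamma^2+(2d+\kappa)^2-2\lambda<\gamma^2-\lambda<T.
\]

\smallskip
\emph{Sub-case 2c: $P_+\le\gamma^2$.} Here $T=2(\rho^2+\zeta^2-\lambda)$, and $\zeta+s\le\sqrt{P_+}\le\gamma$. In particular $\zeta_2\le\gamma$, so $v\le\kappa/2$. This is equivalent to $v^2+2\gamma\ge(2+v)^2$. Therefore
\begin{equation}\label{eq:zeta2}
\zeta\ge\zeta_2\ge2+2v\ge\sqrt\lambda.
\end{equation}
So $T\ge0$, which settles $n=0$. The case $n=2$ follows from (iv) and $\zeta\ge\zeta_1$.

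Let $n=1$. From $\zeta+s\le\gamma$, we obtain both $s\le\gamma-\zeta_1=1-d$ and $s\le\gamma-\sqrt{2\gamma}<1/4$. By (ii) and $\rho\ge s$,
\[
F(\bx)-2\rho^2\le4+4(2-s)s-2s^2=4+8s-6s^2\le\tfrac{45}{8}<4\sqrt2.
\]
On the other hand, \eqref{eq:relations} and~\eqref{eq:zeta2} give
\[
2\zeta^2-\lambda\ge4\gamma+4v\zeta_2-4(1+v)^2=4\sqrt2+4v(\zeta_2-2-v)\ge4\sqrt2.
\]
The last two displays imply $L=F(\bx)-\lambda\le T$.
\end{proof}

\subsection{Derivation of the Upper Bound}

Since $f$ is a density with bounded support, $\Phi_f$ and $\Psi_f$ are continuous and vanish outside a bounded set. Moreover, $\Phi_f(\mathbf0)=1$, and $\Psi_f$ vanishes wherever $\Phi_f$ does. Hence $\mathcal C_f$ is compact, and $\Psi_f^*$ is concave and upper semicontinuous on $[0,1]$, with $\Psi_f^*(0)=0$. Such a function is the infimum of its affine majorants, that is,
\begin{equation}\label{eq:dual}
\Psi_f^*(\alpha)=\inf_{\lambda\in\R}\{\lambda\alpha+\Omega(\lambda)\},\qquad
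\Omega(\lambda)\triangleq\max_{\bz}\{\Psi_f(\bz)-\lambda\Phi_f(\bz)\}.
\end{equation}

Fix a strategy $g$ and $\lambda\in\R$. Condition on the adversarial noise vectors, and let $\cS$ be the set of their values. We claim that
\begin{equation}\label{eq:conditional}
\E\Big[\I\{\text{accept}\}\big(4\|\hat{\bU}-\bU\|^2-\lambda\big)\,\Big|\,\cS\Big]\le\Omega(\lambda).
\end{equation}
If $\cS=\{\bz\}$, the decoder accepts exactly when $\|\bN_h-\bz\|\le\gamma$, and it outputs the midpoint. The left side is then $\Psi_f(\bz)-\lambda\Phi_f(\bz)$.

If $|\cS|\ge2$, then $\bN_h\notin\cS$ almost surely, so the decoder sees at least three distinct values. The left side of~\eqref{eq:conditional} is then $\int_{\cA}(F-\lambda)f$. Integrate~\eqref{eq:compare} against $f$ and use $f(\bx)=f(-\bx)$. This gives
\[
\int_{\cA}(F(\bx)-\lambda)f(\bx)\,d\bx\le\Psi_f(\bz)-\lambda\Phi_f(\bz)
\]
for the point $\bz$ of Lemma~\ref{lem:compare}, and proves~\eqref{eq:conditional}.

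Now suppose that $\alpha'\triangleq\PA(g,\Dec_\eta)\ge\alpha$. Averaging~\eqref{eq:conditional} gives $4\alpha'\MSE(g,\Dec_\eta)\le\lambda\alpha'+\Omega(\lambda)$ for every $\lambda$. By~\eqref{eq:dual},
\[
\MSE(g,\Dec_\eta)\le\frac{\Psi_f^*(\alpha')}{4\alpha'}\le\frac{\Psi_f^*(\alpha)}{4\alpha},
\]
where the last step uses concavity and $\Psi_f^*(0)=0$.

\subsection{Achievability of the Upper Bound}

The point $(\alpha,\Psi_f^*(\alpha))$ lies on the boundary of the compact convex planar set $\mathcal C_f$. It is therefore a convex combination of at most two extreme points. These have the form $(\Phi_f(\bz_j),\Psi_f(\bz_j))$ for $j=1,2$. Call the weights $\beta_1$ and $\beta_2$. With probability $\beta_j$, let all adversarial nodes use the noise $\bz_j$. Then $\PA=\alpha$ and $4\alpha\MSE=\Psi_f^*(\alpha)$.

Thus $c^{\Dec_\eta}(\alpha)=\Psi_f^*(\alpha)/(4\alpha)$ for every $M\ge2$. For $M=2$, the left side is $c_\eta(\alpha)$. This proves Theorem~\ref{thm:main}.

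Corollary~\ref{cor:equilibrium} follows as in~\cite[Theorem~1]{Vector}. A strategy with $\PA=\alpha$ has $\MSE\le c_\eta(\alpha)$, and every pair $(c_\eta(\alpha),\alpha)$ is attained. Since $Q_{\mathrm{AD}}$ is strictly increasing in the error, the best responses produce exactly the maximizers of $Q_{\mathrm{AD}}$ along this curve.

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:proof2}

Take $\Delta=1$. The adversary will arrange the reports near the vertices of a regular simplex, in such a way that the DC cannot tell which vertex is the ground truth.

\subsection{The Simplex and the Honest Noise}

The number $r_0\triangleq(\theta_k(R)-1)/2$ is the unique positive root of
\[
\frac{2(k+1)}{k}\,r(r-R+1)=2R-1.
\]
By hypothesis, we can fix $r$ with $(\eta-1)/2<r<r_0$. Since $k\le N$, there are vectors $\bv_0,\dots,\bv_k\in\R^N$ with $\|\bv_j\|=r$ and $\bv_i^{\top}\bv_j=-r^2/k$ for $i\ne j$. Their sum is zero. Put $\bp_j\triangleq-(R-1)\bv_j/r$. For $i\ne j$,
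\[
\|\bv_i-\bv_j-\bp_j\|^2=(R-1)^2+\frac{2(k+1)}{k}\,r(r-R+1)<R^2.
\]
Also $\|\bp_j\|=R-1$. Hence, for all sufficiently small $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:contain}
\B(1)\cup\bigcup_{i=0}^k\B(\varepsilon,\bv_i-\bv_j)\subseteq\B(R,\bp_j),\qquad j=0,\dots,k.
\end{equation}

Let the honest noise be uniform on $\B(\varepsilon)$ with probability $1-\varepsilon$, and uniform on $\B(1)$ otherwise. Denote the first event by $\mathcal E$. The resulting density $f$ is rotation invariant and positive on $\B(1)$, and $\E\|\bN_h\|^2\le2\varepsilon$.

In the two-node game, positivity of $f$ implies that $\PA=1$ only if the adversarial noise has norm at most $\eta-1$ almost surely. Since $\bN_h$ is centered and independent of that noise,
\begin{equation}\label{eq:twonode}
c_\eta(1)\le\frac{(\eta-1)^2+2\varepsilon}{4}.
\end{equation}

\subsection{The Attack}

Let $\pi$ be a uniformly random surjection from $\{1,\dots,M\}$ onto $\{0,\dots,k\}$. Such maps exist because $k+1\le M$. Let $J$ be uniform on $\{0,\dots,k\}$ and independent of $\pi$. Given $(\pi,J)$, let $h$ be uniform on $\pi^{-1}(J)$. By symmetry, $h$ is uniform on $\{1,\dots,M\}$. The adversary can therefore realize this joint law by sampling $(\pi,J)$ conditionally on the actual honest index.

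For $i\ne h$, the adversary sets
\[
\bN_i=\bv_{\pi(i)}-\bv_J+\bZ_i,
\]
where the $\bZ_i$ are independent and uniform on $\B(\varepsilon)$. By~\eqref{eq:contain}, all reports lie in $\B(R,\bU+\bp_J)$. Hence every decoder covered by the theorem accepts with probability one.

\subsection{Lower Bound on the Error}

Let $\bU$ be uniform on $\B(\ell)$, where $\ell>r$. Condition on $\mathcal E$, and set $\bZ_h\triangleq\bN_h$ and $\bW\triangleq\bU-\bv_J$. The vectors $\bZ_1,\dots,\bZ_M$ are then independent and identically distributed, and they are independent of $(\bU,\pi,J)$. Moreover,
\[
\bY_i=\bW+\bv_{\pi(i)}+\bZ_i,\qquad i=1,\dots,M.
\]
Reveal $\bW$, $\pi$, and all the $\bZ_i$ to the decoder. These determine the reports.

For each $j$, the density of $\bW$ given $J=j$ equals $1/V_N(\ell)$ throughout $\B(\ell-r)$. So $\bW\in\B(\ell-r)$ with probability $(1-r/\ell)^N$, and on this event $J$ is still uniform given the revealed variables. Since $\bU=\bW+\bv_J$, the conditional mean squared error of any estimate on this event is at least
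\[
\min_{\bq}\frac1{k+1}\sum_{j=0}^k\|\bv_j-\bq\|^2=r^2.
\]
It follows that
\[
\MSE(g,\Dec)\ge(1-\varepsilon)(1-r/\ell)^Nr^2.
\]
Because $r^2>(\eta-1)^2/4$, this exceeds the bound in~\eqref{eq:twonode} for small $\varepsilon$ and large $\ell$. Neither choice depends on $\Dec$, and Theorem~\ref{thm:converse} follows.

\section{Proof of Theorem~\ref{thm:shell}}\label{sec:proof3}

Take $\Delta=1$. We first recall the kernels computed in~\cite[Lemmas~2 and~3]{Vector}. For $z\le\eta-1$, we have $\Phi_N(z)=1$ and $\Psi_N(z)=z^2+N/(N+2)$. For $z\ge\eta+1$, both vanish. For $\eta-1<z<\eta+1$, put
\[
u\triangleq\frac{z^2+1-\eta^2}{2z}\in(-1,1),\qquad w\triangleq z-u>0,\qquad
b\triangleq\sqrt{1-u^2}=\sqrt{\eta^2-w^2}.
\]
The accepted honest noise values form two caps with a common base. The volumes of the caps and of the base are
\[
K_1\triangleq\int_u^1V_{N-1}\big(\sqrt{1-t^2}\big)dt,\qquad
K_2\triangleq\int_w^\eta V_{N-1}\big(\sqrt{\eta^2-t^2}\big)dt,\qquad
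D\triangleq V_{N-1}(b).
\]
Inserting a factor $t$ in either integral gives the same value, $H\triangleq b^2D/(N+1)$. In this notation, the formulas of~\cite{Vector} read
\begin{align*}
V_N(1)\Phi_N(z)&=K_1+K_2,\\
V_N(1)\Psi_N(z)&=\frac{N}{N+2}(K_1+\eta^2K_2)+z^2(K_1+4K_2)-\frac{2(N+1)}{N+2}\,zH.
\end{align*}

\subsection{The Slope of the Curve}

Primes denote derivatives with respect to $z$. We have $u'=w/z$ and $w'=u/z$, and therefore
\[
K_1'=-\frac{wD}{z},\qquad K_2'=-\frac{uD}{z},\qquad H'=-\frac{uwD}{z},\qquad
D'=-\frac{\xi D}{z},\quad\text{where }\xi\triangleq\frac{(N-1)uw}{b^2}.
\]
So $V_N(1)\Phi_N'=-D<0$. Using $w+\eta^2u=z(uw+b^2)$, we also get
\begin{align*}
V_N(1)\Psi_N'&=2z(K_1+4K_2)-D\big[b^2-uw+z(w+4u)\big]\\
&=2z(K_1+4K_2)-D\,(2z^2+2-\eta^2).
\end{align*}
Let $G\triangleq(K_1+4K_2)/D$. The slope of $\tilde\Psi_N$ at the point $\Phi_N(z)$ is
\[
\sigma(z)\triangleq\frac{\Psi_N'(z)}{\Phi_N'(z)}=2z^2+2-\eta^2-2zG.
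\]
Since $zG'=-(w+4u)+\xi G$ and $z=u+w$,
\begin{equation}\label{eq:slope}
\tfrac12\sigma'(z)=3w+6u-(1+\xi)G.
\end{equation}

\subsection{Strict Concavity}

We show that~\eqref{eq:slope} is positive. From $\eta\ge2$, we have $w^2=\eta^2-1+u^2\ge3+u^2$. From $wK_2\le H$ and $N\ge2$, we have
\begin{equation}\label{eq:K2}
\frac{4K_2}{D}\le\frac{4}{3w}<1.
\end{equation}

Suppose first that $u\ge0$. Then $K_1\le D$, so $G<2$. The inequalities $uK_1\le H$ and $wK_2\le H$ give
\[
\xi G\le\frac{N-1}{N+1}(w+4u)\le w+4u.
\]
Hence $\sigma'/2>2w+2u-2>0$.

Suppose next that $u<0$, and put $v=-u\in(0,1)$. Since $w^2\ge3+v^2>4v^2$, we have $3w-6v>0$. This settles the case $1+\xi\le0$.

If $1+\xi>0$, then $\sqrt3\,v\le(N-1)vw<1-v^2$, which forces $v<1/2$. By Bernoulli's inequality,
\[
1+\xi\le1-(N-1)v^2\le(1-v^2)^{N-1}\le b^{N-1}.
\]
We also have $1+\xi\le1-vw$ and $K_1\le(1+v)V_{N-1}(1)=(1+v)D/b^{N-1}$. Together with~\eqref{eq:K2}, these bounds yield
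\[
(1+\xi)G\le1+v+\frac{4}{3w}(1-vw)\le1+\frac4{3w}<2<3\sqrt3-3<3w-6v.
\]

Thus $\sigma$ is strictly increasing. Since $\Phi_N$ is strictly decreasing, the derivative of $\tilde\Psi_N$ is strictly decreasing on $(0,1)$. By continuity, $\tilde\Psi_N$ is strictly concave on $[0,1]$.

\subsection{The Optimal Attacks}

Let $Z$ be the norm of the adversarial noise in a two-node strategy, and suppose that $\alpha'\triangleq\E[\Phi_N(Z)]\ge\alpha$. We have $\Psi_N(z)\le\tilde\Psi_N(\Phi_N(z))$ for all $z\ge0$, with strict inequality for $z<\eta-1$. Jensen's inequality and $\tilde\Psi_N(0)=0$ give
\[
4\MSE=\frac{\E[\Psi_N(Z)]}{\alpha'}
\le\frac{\E[\tilde\Psi_N(\Phi_N(Z))]}{\alpha'}
\le\frac{\tilde\Psi_N(\alpha')}{\alpha'}
\le\frac{\tilde\Psi_N(\alpha)}{\alpha}.
\]
The first inequality is an equality exactly when $Z\ge\eta-1$ almost surely. By strict concavity, the other two are equalities exactly when $\Phi_N(Z)=\alpha$ almost surely. As $\alpha>0$, these conditions together say that $Z=z_\alpha$ almost surely. This proves Theorem~\ref{thm:shell}.

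\section{Illustrative Examples}\label{sec:examples}

\begin{example}
The numerical study in~\cite[Section~VI]{Vector} reports optimal thresholds $5.0$, $4.0$, and $7.4$ for particular utilities in dimensions $2$, $25$, and $250$. All three exceed $1+\sqrt2$. By Corollary~\ref{cor:equilibrium}, the decoder $\Dec_\eta$ has the same error and acceptance probability at these thresholds against any number of adversarial nodes. A fourth instance there has optimal threshold $2.0$, which lies outside the range of Theorem~\ref{thm:main}. In all four instances, the computed attack is a single sphere. Theorem~\ref{thm:shell} shows that this is so for every strictly increasing adversarial utility.
\end{example}

\begin{example}
Let the honest noise be uniform on the cube $[-\delta,\delta]^N$, a standard model of rounding error. This density is admissible with $\Delta=\delta\sqrt N$, and it is not rotation invariant for $N\ge2$. A single adversarial vector $\bz$ is accepted with probability one exactly when
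\[
\sum_{j=1}^N(|z_j|+\delta)^2\le\eta^2N\delta^2.
\]
Since $\sum_j|z_j|\ge\|\bz\|$, the longest such vectors lie on the coordinate axes. For every $M\ge2$ and $\eta\ge1+\sqrt2$, Theorem~\ref{thm:main} therefore gives
\[
c^{\Dec_\eta}(1)=\frac{\delta^2}{4}\left[\Big(\sqrt{1+N(\eta^2-1)}-1\Big)^2+\frac N3\right].
\]
An optimal coalition at $\alpha=1$ corrupts just one coordinate.
\end{example}

\begin{example}
Let $N=2$, $M=3$, $\eta=2$, and $\Delta=1$. In the attack of Section~\ref{sec:proof2} with $R=1$, the two adversarial reports and the ground truth nearly form an equilateral triangle of side $1$. The error of every complete decoder is at least a quantity that can be made arbitrarily close to $1/3$. The two-node bound~\eqref{eq:twonode} tends to $1/4$. So a single extra identity already helps the adversary in the plane.
\end{example}

\section{Conclusion and Future Works}\label{sec:conclusion}

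For $\eta\ge1+\sqrt2$ and any admissible noise density, a complete decoder holds every coalition to the two-node trade-off in every dimension. No smaller constant works in this generality. For uniform noise in dimension at least two, the two-node trade-off is given by a single sphere for all $\eta\ge2$. Two questions remain open.

\begin{enumerate}
\item \textbf{Fixed dimension or network size.} For fixed $k=\min\{N,M-1\}\ge2$, our results do not decide the range $1+\sqrt{2k/(k+1)}\le\eta<1+\sqrt2$.
\item \textbf{Uniform noise below the threshold.} The converse uses a density concentrated near the origin. For uniform noise, $N\ge2$, and $M\ge3$, we do not settle whether a complete decoder can attain the two-node curve when $2\le\eta<1+\sqrt2$.
\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:alt}}\label{app:alt}

If $r=0$, then $\cS=\{\bmm\}$ and (b) holds. Let $r>0$. We use the standard fact that the center of the smallest ball enclosing a finite set is a convex combination of the points of the set that lie on its boundary (see, e.g.,~\cite{FGK}). Thus
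\[
\bmm=\omega\bx+(1-\omega)\bar{\ba},\qquad 0\le\omega<1,
\]
where $\bar{\ba}$ is a weighted average of points of $\cS$ at distance $r$ from $\bmm$, and $\omega=0$ unless $\|\bx-\bmm\|=r$.

Put $\tau=\omega/(1-\omega)$, so that $\bar{\ba}-\bmm=\tau(\bmm-\bx)$. Since $\|\bar{\ba}-\bmm\|\le r$, we have $0\le\tau\le1$. Averaging $\|\ba-\bq\|^2\le\ell^2$ with the weights that define $\bar{\ba}$ gives
\[
r^2+\|\bmm-\bq\|^2+2\tau(\bmm-\bx)^{\top}(\bmm-\bq)\le\ell^2.
\]
If the last term on the left is nonnegative, then (b) holds. Otherwise $\tau>0$, so $\|\bx-\bmm\|=r$, and the inequality remains true when $\tau$ is replaced by $1$. It then reads $\|2\bmm-\bx-\bq\|^2\le\ell^2$, which is (a).

\section{Proof of Lemma~\ref{lem:opposite}}\label{app:opposite}

It suffices to show that $\|\bmm(-\bx)\|\le r(\bx)$. The ball $\B(r(\bx),\bmm(\bx))$ contains $\cS$, so we may apply Lemma~\ref{lem:alt} to the point $-\bx$ with this ball.

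In case (a), the ball contains both $2\bmm(-\bx)+\bx$ and $\bx$. The distance between these points is $2\|\bmm(-\bx)\|$, and it is at most $2r(\bx)$.

In case (b), we have $r(-\bx)^2+\|\bmm(-\bx)-\bmm(\bx)\|^2\le r(\bx)^2$. Since $r(\bx)\le r(-\bx)$, the two enclosing balls coincide. The common ball contains $\bx$ and $-\bx$, and hence the origin. Again $\|\bmm(-\bx)\|\le r(\bx)$.

\section{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}

Fix $\bx\in\cA$, and write $\bmm=\bmm(\bx)$, $r=r(\bx)$, $F=F(\bx)$, $x_1=\bx^{\top}\be$, and $m_1=\bmm^{\top}\be$. Put $\bz_0\triangleq\bp+\be=(d+1)\be$.

\subsection{Preliminary Bounds}

The point $\bp$ minimizes $\|\bq\|^2$ subject to $\|\bq-\ba\|^2\le1$ for all $\ba\in\cS$. The Fritz John conditions give nonnegative multipliers, not all zero, with
\[
\nu_0\bp=\sum_{\ba\in\cS}\nu_{\ba}(\ba-\bp),
\]
where $\nu_{\ba}=0$ unless $\|\ba-\bp\|=1$. Since $\bp\ne\mathbf0$, some $\nu_{\ba}$ is positive, and we normalize so that $\sum_{\ba}\nu_{\ba}=1$. The right side is then $\beta\be$ for some $\beta\in[0,1]$.

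For $\bq\in\cK$, averaging the constraints with these weights gives $\|\bq-\bp\|^2\le2\beta(\bq-\bp)^{\top}\be$. Since $\bp$ is the point of the convex set $\cK$ nearest to the origin, $(\bq-\bp)^{\top}\be\ge0$. We may therefore replace $\beta$ by $1$, which shows that $\cK\subseteq\B(1,\bz_0)$.

Because $\cS\subseteq\B(r,\bmm)$ and $r\le1$, we have $\B(1-r,\bmm)\subseteq\cK\subseteq\B(1,\bz_0)$. Hence $\|\bmm-\bz_0\|\le r$, and
\begin{equation}\label{eq:basic}
\|\bmm\|\ge d,\qquad\|\bx-\bz_0\|\le2r\le2,\qquad x_1\ge d-1.
\end{equation}

Now apply Lemma~\ref{lem:alt} with the ball $\B(1,\bp)$.

\emph{Case (a).} Here $\|2\bmm-\bx\|\le d+1$. The parallelogram law gives
\begin{equation}\label{eq:a1}
4(\|\bmm\|^2+r^2)\le2\rho^2+2(d+1)^2.
\end{equation}
Subtracting $4r^2\ge\|\bx-\bz_0\|^2$, we obtain
\begin{equation}\label{eq:a2}
F\le\|\bx+\bz_0\|^2=\|\bx-\bz_0\|^2+4(d+1)x_1\le4+4(d+1)s.
\end{equation}

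\emph{Case (b).} Here $\|\bmm-\bx\|^2+\|\bmm-\bp\|^2\le r^2+\|\bmm-\bp\|^2\le1$. The parallelogram law gives $\|2\bmm-\bx-\bp\|^2\le2-\|\bx-\bp\|^2$. Consequently,
\begin{equation}\label{eq:b1}
\sqrt F\le\|\bx+\bp\|+\sqrt{2-\|\bx-\bp\|^2},\qquad\text{and hence}\qquad F\le4+8ds.
\end{equation}
The second inequality uses $(y+y')^2\le2y^2+2y'^2$. We also have $2m_1\le x_1+d+\sqrt2$. Since $\|\bmm\|^2=\|\bmm-\bp\|^2+2dm_1-d^2$, it follows that
\begin{equation}\label{eq:b2}
4(\|\bmm\|^2+r^2)\le4+4\sqrt2\,d+4ds.
\end{equation}

\subsection{Parts (i) and (ii)}

By~\eqref{eq:basic}, $\|\bx-\zeta_1\be\|\le\|\bx-\bz_0\|+\kappa\le\gamma$. This is (i).

If $d\le1$, then \eqref{eq:a2} and~\eqref{eq:b1} both give $F\le4+4(1+d)s\le4(1+s)^2$.

Let $d>1$. In case (a), \eqref{eq:a2} and $d\le\|\bmm\|$ give $\|\bmm\|^2-1\le(\|\bmm\|+1)s$, so $\|\bmm\|\le1+s$. In case (b), we note that
\[
\|\bmm-\bp\|^2=(\|\bmm\|-d)^2+2d(\|\bmm\|-m_1)\ge2(\|\bmm\|-m_1).
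\]
Therefore $r\le1-\frac12\|\bmm-\bp\|^2\le1-\|\bmm\|+m_1$. Since $m_1-r\le x_1$, we again get $\|\bmm\|\le1+s$. This proves (ii).

\subsection{Part (iii)}

In case (a), \eqref{eq:a2} gives $F\le P_+(d+1)\le P_+(\zeta_1)$, which proves both assertions. Consider case (b), and put
\[
t\triangleq s+d,\qquad b^2\triangleq\rho^2-s^2,\qquad
\mu\triangleq\sqrt{t^2+b^2}=\max\{\|\bx+\bp\|,\|\bx-\bp\|\}.
\]
By~\eqref{eq:b1}, $\sqrt F\le\mu+\sqrt{2-b^2}$. If $\mu\le1$, then $F\le\gamma^2$. In that event $-\bx\in\B(1,\bp)$, so $-\bx\in\cA$, and both assertions hold.

It remains to show that $\mu>1$ implies $F\le P_+(\zeta_1)$. Note that $P_+(\zeta_1)=\mu^2+2+2\sqrt2\,t$.

Suppose that $b^2\le3/5$. It suffices to prove $2\mu\sqrt{2-b^2}\le2\sqrt2\,t+b^2$. The difference of the squares is
\[
(2\sqrt2\,t+b^2)^2-4\mu^2(2-b^2)=b^2\big(4\sqrt2\,t+b^2+4\mu^2-8\big).
\]
The last factor is positive if $t\ge1$. If $t<1$, then $\mu>1$ gives $b^2>1-t^2$ and $t>\sqrt{2/5}$. The factor then exceeds
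\[
4\sqrt2\,t-t^2-3\ge\frac8{\sqrt5}-\frac{17}{5}>0.
\]

Suppose instead that $b^2>3/5$. By~\eqref{eq:basic}, $4r^2\ge\rho^2+(d+1)^2-2(d+1)s$. Combining this with~\eqref{eq:b2} gives
\[
F\le4+4\sqrt2\,d-\rho^2-(d+1)^2+(6d+2)s.
\]
Therefore
\[
P_+(\zeta_1)-F\ge2b^2+2(s-d)^2+2\kappa(s-d)-1\ge2b^2-1-\frac{\kappa^2}{2}>0.
\]
This proves (iii).

\subsection{Part (iv)}

Applying~\eqref{eq:basic} to both $\bx$ and $-\bx$ gives $s\le1-d$. The assertion is symmetric in these two points, so we may assume $r(\bx)\le r(-\bx)$. By Lemma~\ref{lem:opposite}, $F(\bx)+F(-\bx)\le4(\|\bmm\|^2+r^2)$.

In case (a), \eqref{eq:a1} bounds this by $2+2(d+1)^2\le2\zeta_1^2$. In case (b), \eqref{eq:b2} and $4ds\le2d^2+2s^2$ bound it by $2\zeta_1^2+2s^2$. In both cases,
\[
F(\bx)+F(-\bx)\le2\zeta_1^2+2s^2.
\]
The first bound in (iv) follows from $s\le\rho$. The second follows from $s\le1-d$ and the identity $2\zeta_1^2+2(1-d)^2=\gamma^2+(2d+\kappa)^2$.

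\end{document}
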